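\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\Toll}{\texttt{Toll}}
\newcommand{\Gate}{\texttt{Gate}}
\newcommand{\Audit}{\texttt{Audit}}
\newcommand{\Report}{\texttt{Report}}
\newcommand{\Sparse}{\texttt{Sparse}}

\title{Learning Prices from a Strategic Buyer \\ Who Cannot Commit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who posts prices to the same strategic buyer for $T$ rounds is known to suffer strategic regret $\Omega(T_\gamma)$, where $T_\gamma$ is the sum of the buyer's discount factors. If the buyer discounts delays at a non-geometric rate, this bound presumes that she can bind herself to a plan she may later wish to abandon. We study the standard alternative, a buyer who optimizes in every round and foresees that she will do so. For every log-convex discount function that tends to zero, however slowly, we obtain regret $O(\log\log T)$ against a fixed value bounded away from $0$ and $1$. This is the optimal rate against a truthful buyer. For polynomial discounting with exponent $\alpha\in(0,1)$, we obtain \emph{polylogarithmic} regret for \emph{every} value distribution whose mean is bounded away from $0$ and $1$. On the same distributions a truthful buyer forces regret $\Omega(T^{2/3})$, and a buyer who can commit forces $\Omega(T^{1-\alpha})$. Finally, when the distribution is unrestricted, sublinear regret is possible if and only if $T_\gamma=o(T)$.
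\end{abstract}

\section{Introduction}

An ad exchange that sells impressions to the same advertiser all day would like to learn what she is willing to pay. The advertiser would rather it did not, and she can turn down good offers now to see better ones later. Amin, Rostamizadeh and Syed \cite{ars} modeled this conflict as a repeated posted-price auction. The seller announces a pricing algorithm, and the buyer responds so as to maximize her discounted surplus. The seller's \emph{strategic regret} is his shortfall relative to the best fixed price offered to a truthful buyer.

They showed that regret can be sublinear under geometric discounting, and that it is always at least $T_\gamma/12$, where $T_\gamma$ is the sum of the discount factors. They closed by asking what happens under slower, polynomial discounting. The usual way to handle a strategic buyer is to postpone or dilute the consequences of her answers until she no longer cares about them. If a delay of $k$ rounds has weight $(k+1)^{-\alpha}$ with $\alpha<1$, then $T_\gamma$ has order $T^{1-\alpha}$, and the lower bound appears to rule out fast learning by any method.

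A buyer with these preferences, however, changes her mind. In round $1$ she regards rounds $1000$ and $1010$ as almost equally important. In round $1000$ she does not. The buyer of \cite{ars} carries out the plan that was best in round $1$, so she must be able to commit her future behavior. Since Strotz \cite{strotz} and Pollak \cite{pollak}, the standard model of a rational agent without this power has been the \emph{sophisticated} agent. She makes each decision optimally when it arises, and she correctly predicts her later decisions. Under geometric discounting commitment makes no difference. We show that under slow discounting it changes the problem completely.

Two effects are responsible. The first prevents deception. Suppose a buyer who has obtained a low price by lying is offered, again and again, a small reward for giving it up. Near the end of the game she will take the reward. At the previous opportunity she knows this, so refusing would only prolong the low price briefly, and she takes the reward then as well. The argument runs back to the beginning. A lie that would be worth $\Omega(T_\gamma)$ if she could keep it up is therefore worth almost nothing.

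The second effect lets the seller check what the buyer knows. Two prizes can be equally valuable to the buyer when she chooses between them, yet very different when viewed from an earlier round. The seller can therefore pay her for predicting her own next decision without distorting that decision. A chain of such predictions doubles a statistical bias at every link. In $O(\log T)$ rounds it detects a revenue difference of $1/\mathrm{poly}(T)$ between two prices, which would take $\mathrm{poly}(T)$ rounds to detect by sampling.

{\bf Summary of results:} We consider log-convex discount functions, which include the geometric, polynomial, hyperbolic and quasi-hyperbolic ones. In Section~\ref{sec:fixed} the buyer has a fixed value in $[\eta,1-\eta]$, and we obtain regret $O(\log\log T)$ for every discount function that tends to zero. The same bound holds even for some discount functions with $T_\gamma=\Omega(T)$. Section~\ref{sec:stoch} contains our main result: under polynomial discounting with $0<\alpha<1$, regret is polylogarithmic for all value distributions with mean in $[\eta,1-\eta]$. No smoothness, regularity or gap is assumed. For such discounting and small fixed $\eta$, the rates compare as follows.
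\begin{center}
\begin{tabular}{lcc}
Buyer & Fixed value & Stochastic value\\ \hline
truthful \cite{kl} & $\Theta(\log\log T)$ & $\tilde\Theta(T^{2/3})$\\
strategic, can commit \cite{ars} & $\Omega(T^{1-\alpha})$ & $\Omega(T^{1-\alpha})$\\
strategic, cannot commit (this paper) & $O(\log\log T)$ & $(\log T)^{O(1)}$
\end{tabular}
\end{center}
Section~\ref{sec:stoch} also gives a simple algorithm for unrestricted distributions, and Section~\ref{sec:lower} proves a lower bound of $T_\gamma^2/(6T)$ for them. Together these show that $T_\gamma=o(T)$ is exactly the condition for sublinear worst-case regret against a sophisticated buyer.

\section{Related work}

Kleinberg and Leighton \cite{kl} determined the rates for truthful buyers shown above. Their $T^{2/3}$ lower bound uses i.i.d.\ values, and rescaling those values keeps their mean away from $0$ and $1$. For a strategic buyer with geometric discounting, the fixed-value bound of \cite{ars} was improved by Mohri and Mu\~noz Medina \cite{mm}, and then to $O(T_\gamma\log T_\gamma\log\log T)$ by Drutsa \cite{drutsa}. Haghtalab et al.\ \cite{hlnw} obtain $O(\log T+T_\gamma\log T_\gamma)$, and $\tilde O(\sqrt T+T_\gamma)$ for well-behaved stochastic values. Drutsa \cite{drutsa2} treats log-concave discount sequences, which decay at least geometrically. Zuo \cite{zuo} obtains $O(T_\gamma)$ under geometric discounting by using menus, and extends the $\Omega(T_\gamma)$ bound to menus for all nonincreasing sequences. In all of this work the strategic buyer maximizes a single objective fixed at the outset.

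Economists have long studied contracts with time-inconsistent agents; see, for example, \cite{galperti,gz}. O'Donoghue and Rabin \cite{or} observed that a sophisticated agent may take an immediate reward early because she expects to give in later anyway. This is the source of our first effect. Yu \cite{yu} showed that present bias can be used to improve screening. Two recent papers \cite{beyond,note} obtain full surplus extraction from sophisticated buyers whose inconsistency comes from non-expected utility. So the principle that inconsistency can reduce information rents is not new. Our contribution is to show what it implies for learning rates, when the seller has only bounded posted prices, observes one bit per round, and faces an arbitrary unknown distribution.

Our constructions also borrow from implementation theory. Off-path challenges are due to Moore and Repullo \cite{mr}. Dividing a large stake among many successive reports is due to Abreu and Matsushima \cite{am} and Glazer and Perry \cite{gp}. Our chain of predictions resembles the rational proofs of Azar and Micali \cite{azar}. In our setting all the parties are one buyer, and any payment intended for one of them is also felt by her predecessors. The algorithm of Section~\ref{sec:sparse} uses random sparse updates, as do Huh and Kandasamy \cite{hk}.

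\section{Preliminaries and Model}

In each round $t=1,\dots,T$ the buyer draws a value $v_t$ independently from a distribution $\CD$ on $[0,1]$. She knows $\CD$ and the seller does not. The seller posts $p_t\in[0,1]$, and the buyer chooses $a_t\in\{0,1\}$. The seller earns $a_tp_t$, and the buyer's surplus is $s_t=a_t(v_t-p_t)$. The seller's algorithm $\CA$ is announced in advance, and chooses $p_t$ as a randomized function of past prices and decisions.

A \emph{discount function} is a sequence $1=\gamma_0\ge\gamma_1\ge\dots>0$, where $\gamma_k$ is the weight of a delay of $k$ rounds. We always assume that it is \emph{log-convex}: the ratio $\gamma_{k+1}/\gamma_k$ is nondecreasing. This is the usual condition of decreasing impatience \cite{prelec}. Let $\Gamma(n)=\sum_{k<n}\gamma_k$ and $T_\gamma=\Gamma(T)$. The seller knows $T$ and $\gamma$.

We call the buyer in round $t$ \emph{self $t$}. Her objective is
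$$U_t=\sum_{k=0}^{T-t}\gamma_k s_{t+k}.$$
The \emph{worth} of some rounds to her is their expected contribution to $U_t$. A buyer strategy is \emph{sophisticated} if, after every history $(v_{1:t},p_{1:t},a_{1:t-1})$, the decision $a_t$ maximizes the expectation of $U_t$ given that later decisions follow the strategy. Such strategies exist by backward induction. The buyer of \cite{ars} is self $1$ with the power to dictate every decision. For geometric $\gamma$, a sophisticated strategy is also optimal in that sense.

Let $F(p)=\Pr_{v\sim\CD}[v\ge p]$ and $R^*=\max_p pF(p)$. Define
$$\regret(\CA,\CD,T)=TR^*-E\Big[\sum_{t=1}^T a_tp_t\Big].$$
All our upper and lower bounds hold whichever sophisticated strategy the buyer uses. In Theorems~\ref{thm:fixed} and~\ref{thm:stoch} the seller knows a constant $\eta\in(0,\frac12]$, and hidden constants depend only on $\gamma$ and $\eta$. Since regret is at most $T$, we assume in their proofs that $T$ is large in terms of $\gamma$ and $\eta$.

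We need three general facts, all proved in Appendix~\ref{app:prelim}. The first says that the buyer's later decisions never leave an earlier self worse off than not trading.

\begin{lem}\label{lem:ir}
Fix any algorithm, any sophisticated strategy, and any history through round $t-1$. Conditionally on this history, $E[\sum_{k\ge0}\gamma_{d+k}s_{t+k}]\ge0$ for every $d\ge0$, and $E[\sum_{k\ge0}s_{t+k}]\ge0$.
\end{lem}

Later selves could influence earlier ones through the way they break ties. We remove ties by perturbing prices. Let $\omega=T^{-2}$. To \emph{offer} $p$ is to post $p-u$, where $u$ is a fresh uniform draw from $[0,\omega]$. A round is \emph{free} if its price is $0$. To \emph{close} is to post $1$ in all remaining rounds.

Our algorithms designate some rounds as \emph{active}, and ignore the decisions made in all other rounds, which are \emph{idle}. The seller can \emph{announce} a coin toss by encoding it in the price of an idle round. Call an algorithm \emph{transparent} if, at the start of each active round, it is in a state that the buyer can compute from the history, and:
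\begin{itemize}
\item the price in that round has an atomless distribution determined by the state;
\item the algorithm's later behavior depends only on the state, the decisions in this and later active rounds, and fresh coins.
\end{itemize}
The three named algorithms below are transparent.

\begin{lem}\label{lem:state}
Against a transparent algorithm, a sophisticated buyer has $s_t=(v_t-p_t)^+$ in idle rounds. In an active round she accepts if $p_t<v_t+x$ and rejects if $p_t>v_t+x$. Here $x$ is the worth to her of the later rounds after accepting, minus their worth after rejecting. Both $x$ and the expected surpluses from this round onward depend on the earlier history only through the state.
\end{lem}

The third fact supplies the prizes mentioned in the introduction.

\begin{lem}\label{lem:prize}
Suppose $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Let $n\ge1$ be an integer, $W\ge1$ and $\eps\in(0,1]$. There are positive integers $m,d$ and a finite interval $J$ of integers, all at least $n+m$, such that with $Q=\{n,\dots,n+m-1\}$,
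\begin{equation}\label{eq:prize}
(n+m+1)\gamma_d<\eps,\qquad \sum_{k\in J}\gamma_{k+2d}\ge W,\qquad \sum_{k\in J}\gamma_{k-1}<\sum_{k\in Q}\gamma_k .
\end{equation}
If $\gamma_k=(k+1)^{-\alpha}$ with $0<\alpha<1$, we can also arrange that $\max J\le d-2$, that $d\ge W$, and that $d=O\big(((n+W^{1/(1-\alpha)})/\eps)^{1/\alpha}\big)$.
\end{lem}

Count rounds from some decision. The \emph{slow prize} makes the rounds at offsets $J$ free. The \emph{quick prize} makes the rounds at offsets $Q$ free with probability $\sum_J\gamma_k/\sum_Q\gamma_k$, and otherwise does nothing. If all these rounds would otherwise offer the same price, the deciding self is indifferent between the prizes. A self who acts between $d$ and $2d$ rounds earlier gives weight at least $W$ to the slow prize, and less than $\eps$ to the quick one.

\section{Fixed Value Setting}\label{sec:fixed}

In this section $v_t=v\in[\eta,1-\eta]$ for all $t$, and $\gamma_k\to0$. Summable discount functions can be handled by known methods, so we concentrate on the case $\sum_k\gamma_k=\infty$. The lemmas are proved in Appendix~\ref{app:fixed}.

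Our basic tool charges a toll that the buyer will pay only if her value lies in a given interval. Apply Lemma~\ref{lem:prize} with $n=2$, $W=20/\eta$ and $\eps=\eta/4$, and let $G=d+\max J+1$.

\begin{quote}
\underline{$\Gate(l,r,q)$:} The rounds are numbered $0,\dots,G-1$. In round $0$ offer $1$; this is the \emph{toll}. If it is rejected, close. Offer $l$ in round $d$ and $r$ in round $d+1$. Then award a prize, with offsets counted from round $d$:

If $l$ was rejected, award the quick prize. If $l$ and $r$ were both accepted, award the quick prize with its probability changed to $\sum_J\gamma_{k-1}/\sum_Q\gamma_{k-1}$. Otherwise award the slow prize.

All rounds other than $0,d,d+1$ are idle, and offer $q$ unless they are free. The two answers are forgotten when the gate ends.
\end{quote}

\begin{lem}\label{lem:gate}
Suppose $v$ is not within $\omega$ of $l$, $r$ or $q$.
\begin{enumerate}
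\item[(i)] If $l<v<r$, the buyer pays the toll, answers truthfully, and receives the slow prize.
\item[(ii)] If $v\notin(l,r)$, $v<q$, and the rounds after the gate are worth at most $\eta/4$ to the self who faces the toll, then she rejects the toll.
\end{enumerate}
\end{lem}

A gate has constant length, so by itself it cannot deter a lie worth $\Omega(T_\gamma)$. We make lies nearly worthless by letting the buyer confess at regular intervals. Choose constants $K\ge2$, then $L>K+G$, then $H$, such that
\begin{equation}\label{eq:const}
G\gamma_K<1,\qquad K\gamma_L<1,\qquad L\gamma_H<\eta/4 .
\end{equation}
The search follows the schedule of \cite{kl}. Let $N_0=1$, $N_1=K$ and $N_{j+1}=N_j\min(N_j,\lceil T/N_j\rceil)$ for $j\ge1$. Let $j^*$ be the first index with $N_{j^*}\ge T$. Then $j^*=O(\log\log T)$ and $N_{j^*}<2T$.

\begin{quote}
\underline{\Toll\ algorithm:} Draw $\xi$ uniformly from $[\eta/2,\eta]$ and announce it. Set $(p,r)=(\xi,\xi+1-\eta)$. In phase $j=0,\dots,j^*-1$, let $\Delta=(1-\eta)/N_{j+1}$ and repeat the following \emph{block} of $K$ rounds.
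\begin{enumerate}
\item \emph{Checkpoint.} Offer $p$. If it is rejected, run $\Gate(r,1,r)$, offer $r$ in idle rounds until $L$ rounds have passed (counting the checkpoint), and close.
\item Offer $p$ in $K-2$ idle rounds.
\item \emph{Query.} Offer $p+\Delta$. If it is accepted, increase $p$ by $\Delta$.
\end{enumerate}
The phase ends when a query is rejected or $p+\Delta=r$. The buyer has then \emph{claimed} that $v\in(p,p+\Delta)$. Set $r=p+\Delta$, run $\Gate(p,r,1)$, and post $1$ for $H$ idle rounds.

In phase $0$ a block consists of the query alone. In the final phase $j^*$ the query is replaced by an idle offer of $p$. Blocks of this phase are started while at least $L$ rounds remain, after which the algorithm closes.
\end{quote}

Whatever the buyer does, the phases before $j^*$ take $O(\sqrt T\log\log T)$ rounds, so the horizon interrupts no gate. All values of $p$ and $r$ lie on the grid $\{\xi+i(1-\eta)/N_{j^*}:0\le i\le N_{j^*}\}$. Call $\xi$ \emph{good} if $v$ is not within $\omega$ of this grid. This fails with probability at most $2T\cdot2\omega\cdot2/\eta=8/(\eta T)$.

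\begin{lem}\label{lem:toll}
If $\xi$ is good, the following hold after every history.
\begin{enumerate}
\item[(a)] At a checkpoint or query with $v<p$, the buyer rejects, and has zero surplus from then on.
\item[(b)] At a checkpoint with $v>r$, she rejects.
\item[(c)] If $p<v<r$, she accepts the checkpoint and answers the query truthfully.
\item[(d)] After a false claim she rejects the toll.
\end{enumerate}
\end{lem}

Part (b) is the unraveling described in the introduction. A liar knows that she will confess at the next checkpoint. Her choice is thus between a prize now and the same prize $K$ rounds later, with the closing of the market postponed by $K$ rounds. By \eqref{eq:const}, the later prize and the postponement are both too distant to matter. An honest buyer passes every checkpoint by buying, so the checkpoints cost the seller nothing.

\begin{thm}\label{thm:fixed}
For every log-convex discount function with $\gamma_k\to0$ there is an algorithm $\CA$ with $\regret(\CA,v,T)=O(\log\log T)$ for all $v\in[\eta,1-\eta]$.
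\end{thm}
\begin{proof}
The summable case is in Section~\ref{app:summable}. Otherwise use \Toll. Bad values of $\xi$ contribute at most $8/\eta$. For good $\xi$, Lemmas~\ref{lem:gate}(i) and~\ref{lem:toll}(c) show that all claims are true and all tolls are paid.

The announcement and phase $0$ last at most $1+K+G+H$ rounds. A phase $1\le j<j^*$ has at most $N_j$ blocks. Each of their rounds, except one rejected query, has regret at most $1/N_j+\omega\le2/N_j$. The phase therefore costs at most $2K+1+G+H$. The final phase costs at most $T(1/T+\omega)+L$. Summing over the $O(\log\log T)$ phases proves the theorem.
\end{proof}

\begin{cor}\label{cor:linear}
For every $\eta$ there is a log-convex discount function with $T_\gamma=\Omega(T)$ for which \Toll\ has regret $O(\log\log T)$ for all $v\in[\eta,1-\eta]$.
\end{cor}
\begin{proof}
Choose the integer parameters for any non-summable $\gamma$ that tends to zero. The analysis uses only log-convexity, monotonicity, \eqref{eq:prize} and \eqref{eq:const}. For small $\beta>0$ all of these also hold for $\beta+(1-\beta)\gamma_k$, since a sum of log-convex sequences is log-convex. Compute the prize probabilities from this new function.
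\end{proof}

For comparison, the $T_\gamma/12$ bound of \cite{ars} needs only the values $\frac14$ and $\frac12$. So for $\eta\le\frac14$, the buyer of Corollary~\ref{cor:linear} would force linear regret if she could commit.

\section{Stochastic Value Setting}\label{sec:stoch}

\subsection{Polylogarithmic regret}

Now let $\gamma_k=(k+1)^{-\alpha}$ with $0<\alpha<1$, and let $\CD$ be any distribution on $[0,1]$ with mean $\mu\in[\eta,1-\eta]$. The seller will not estimate $\CD$. He will ask the buyer for the optimal price, and arrange that she answers correctly. The lemmas are proved in Appendix~\ref{app:stoch}.

\paragraph{The target price} Let $c=\eta^2/8$, $b=\lceil\log_2T\rceil$ and $N=2^b$. Let $\CP$ consist of $N$ equally spaced points from $c$ to $1$. Their spacing lies between $1/(4T)$ and $2/T$. Let $\tilde F(p)=\Pr[v\ge p-u]$ be the probability that a truthful buyer accepts an offer of $p$. For $\xi$ uniform on $[0,1/T]$, put
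$$\phi(p)=p(\tilde F(p)+\xi),\qquad \pi=\arg\max_{p\in\CP}\phi(p).$$
Call $\xi$ \emph{good} if $|\phi(p)-\phi(p')|\ge T^{-5}$ for all distinct $p,p'\in\CP$. Each pair violates this with probability at most $2T^{-4}/|p-p'|\le8T^{-3}$. So $\xi$ is good with probability at least $1-16/T$. Since $F(\mu/2)\ge\mu/2$, we have $R^*\ge2c$. Rounding an optimal price down to $\CP$ then gives
\begin{equation}\label{eq:target}
\pi\tilde F(\pi)\ge R^*-3/T\ge c .
\end{equation}

\paragraph{Checking a price} The next procedure rewards the buyer if an assertion $y$ about a price $p$ is true. The assertion $y=+1$ means $p=\pi$, and $y=-1$ means $p\ne\pi$.

Let $g=\eta c/2$, $M=5b+3$ and $\zeta=T^{-4}$. Let $h=O(\log T)$ be the least integer with $h\ge b$ and $(1-c/2)^h\le\zeta$. We apply Lemma~\ref{lem:prize} twice:
\begin{itemize}
\item The \emph{small} prizes come from $n=1$, $W=1+2/g$, $\eps=1$. Call the resulting delay $d_0$. It is a constant.
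\item The \emph{large} prizes come from $n=2Md_0$, $W=(4h+6)/g$, $\eps=\eta/8$. Call the resulting delay $d$. Note that $d>2h$.
\end{itemize}

\begin{quote}
\underline{$\Audit(p,y,q)$:} There are $2d$ rounds, numbered $-d-1,\dots,d-2$. Unless stated otherwise they are idle and offer $q$. Starting in round $-1$, run stages $i=1,\dots,2M$. Each stage has $d_0$ rounds, at offsets $-1,\dots,d_0-2$ from its single active round.
\begin{enumerate}
\item At offset $-1$, announce a uniformly random sign $\sigma_i$. In stage $M+1$ also announce a uniformly random \emph{rival} $p'\in\CP\setminus\{p\}$.
\item At offset $0$, if $i<2M$, post a uniformly random price in $[0,1]$. Record the \emph{vote} $Y_i=\sigma_i$ if it is accepted, and $Y_i=-\sigma_i$ otherwise.

If $i=2M$, offer $z$, where $z=p$ if $\sigma_i=+1$ and $z=p'$ otherwise. Given the decision $a$, draw $Y_i\in\{\pm1\}$ with mean $\sigma_iz(a+\xi)/2$.
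\item Let $Z_i=Y_i$, except that $Z_{M+1}$ is replaced by $-1$ with probability $\frac{N-1}{2N-1}$. If $i\ge2$, award the small slow prize when $Z_i=Y_{i-1}$, and the small quick prize otherwise.
\end{enumerate}
After the last stage, award the large slow prize if $Y_1=y$, and the large quick prize otherwise, with offsets counted from round $0$. All votes are then forgotten.
\end{quote}

The last stage takes one honest sample, whose bias is proportional to $\phi(p)-\phi(p')$. Each earlier voter is paid for predicting the next vote, and the random signs cancel her preference for accepting or rejecting. The bias thus doubles with each step backward. By stage $M+1$ the vote says with certainty whether $p$ beats the rival. The first $M$ stages amplify again, and decide whether $p$ beats \emph{every} rival.

\begin{lem}\label{lem:audit}
Let $\xi$ be good and $q\in[c,1]$. Consider a self who acts at most $d-1$ rounds before $\Audit(p,y,q)$ begins. The worth of the audit to her, minus the worth of $2d$ idle offers of $q$ in its place, is at least $4h+5$ if the assertion is true. It is at most $\eta/8$ if the assertion is false.
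\end{lem}

An honest buyer now rejects some offers, so one rejection cannot signal a confession. We use a long signal that she almost never produces by chance. Let $K=\lceil(2d)^{1/\alpha}\rceil$, $L=2h+2d+\lceil K^{1/\alpha}\rceil$ and $H=\lceil L^{1/\alpha}\rceil$, so that
\begin{equation}\label{eq:const2}
2d\gamma_K\le1,\qquad K\gamma_{L-2h}\le1,\qquad L\gamma_H\le1 .
\end{equation}

\begin{quote}
\underline{\Report\ algorithm:}
\begin{enumerate}
\item Draw and announce $\xi$. Offer $1$ in $b$ active rounds, and read the decisions as the binary name of a price $p\in\CP$.
\item Run $\Audit(p,+1,1)$. Then post $1$ for $H$ idle rounds.
\item While at least $L$ rounds remain, run a \emph{block} of $K$ rounds. The \emph{password} is $h$ rejections of $p$ followed by $h$ acceptances of $1$. The block makes these offers, in active rounds, for as long as the decisions agree with the password. After the first disagreement, its remaining rounds are idle and offer $p$.

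If the password is completed, run $\Audit(p,-1,p)$, offer $p$ in idle rounds until $L$ rounds have passed since the block began, and close.
\item Offer $p$ in any remaining rounds, which are idle.
\end{enumerate}
\end{quote}

\begin{lem}\label{lem:wrong}
If $\xi$ is good and $p\ne\pi$, the buyer completes the password in the first block.
\end{lem}

\begin{lem}\label{lem:right}
If $\xi$ is good and $p=\pi$, then in the first $h$ rounds of each block the buyer accepts whenever $v_t>p_t+\zeta$. She rejects all $h$ of these offers with probability at most $\zeta$.
\end{lem}

\begin{thm}\label{thm:stoch}
Let $\gamma_k=(k+1)^{-\alpha}$ with $0<\alpha<1$. For every distribution $\CD$ on $[0,1]$ with mean in $[\eta,1-\eta]$,
$$\regret(\Report,\CD,T)=O\Big((\log T)^{1/(\alpha^4(1-\alpha))}\Big).$$
\end{thm}
\begin{proof}
Bad values of $\xi$ contribute at most $16$, so fix a good one. We first show that the buyer names $\pi$. Consider a self in step 1 whose predecessors have given the correct bits. Assume by backward induction that, if she also does, then so will her successors.

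By Lemmas~\ref{lem:audit} and~\ref{lem:ir}, the correct bit is worth at least $-b+4h+5$ to her. After a wrong bit we have $p\ne\pi$. The rounds of step 1 are then worth at most $b$, and the audit at most $2d\omega+\eta/8\le1$. By Lemma~\ref{lem:wrong}, everything later is worth at most $L\gamma_H\le1$. Since $h\ge b$, she strictly prefers the correct bit, whatever her current value.

Steps 1 and 2 last $1+b+2d+H$ rounds. By Lemma~\ref{lem:right}, the probability that any block begins with $h$ rejections is at most $T\zeta$. Until that happens, each round of steps 3 and 4 offers $\pi$, and is accepted with conditional probability at least $\tilde F(\pi)-\zeta/\omega$. By \eqref{eq:target} its expected revenue is at least $R^*-5/T$. The regret is therefore $b+2d+H+O(1)$. Finally, Lemma~\ref{lem:prize} gives $d=O((\log T)^{1/(\alpha(1-\alpha))})$, and $H=O(d^{1/\alpha^3})$.
\end{proof}

\subsection{Unrestricted distributions}\label{sec:sparse}

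For arbitrary $\CD$ and $\gamma$ we give a slower but much simpler algorithm, which needs to know only $T$ and $T_\gamma$. Let $\eps=(T_\gamma/T)^{1/4}$, $N=\lceil1/\eps\rceil$ and $B=\lceil2T_\gamma/\eps\rceil$.

\begin{quote}
\underline{\Sparse\ algorithm:} Run EXP3 \cite{exp3} on the prices $\{1/N,\dots,1\}$, taking one step per block of $B+1$ rounds. In the first round of a block, announce the history of EXP3 and its new price $p$. Offer $p$ in the next $B$ rounds, which are active. Then pick one of these rounds $t$ uniformly at random, and give EXP3 the reward $a_tp$.
\end{quote}

\begin{thm}\label{thm:sparse}
For every $\gamma$ and $\CD$, with an absolute constant,
$$\regret(\Sparse,\CD,T)=O\Big(T^{3/4}T_\gamma^{1/4}\sqrt{\log(2T/T_\gamma)}\Big).$$
\end{thm}
The proof is in Appendix~\ref{app:sparse}.

\section{Lower Bound}\label{sec:lower}

The lower bound of \cite{ars} lets a buyer with a high value imitate one with a low value for the whole game. A sophisticated buyer cannot decide to do this, since she controls only the present round. We apply the imitation one round at a time and add up the cost.

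\begin{thm}\label{thm:lower}
For every log-convex discount function and every algorithm $\CA$, one of the fixed values $v=1$ and $v=T_\gamma/(2T)$ satisfies $\regret(\CA,v,T)\ge T_\gamma^2/(6T)$.
\end{thm}
\begin{proof}
Let $z=T_\gamma/(2T)$, and let $R$ be the larger of the two regrets. Put $e_t=1-a_t+a_tp_t\ge0$. For the buyer with value $1$ we have $s_t=1-e_t$, so self $t$ minimizes the expectation of $\sum_k\gamma_ke_{t+k}$. Let $V_t$ be this expectation under her strategy, as a function of the prices and decisions before round $t$. Set $V_{T+1}=0$.

Since $\gamma_k\le\gamma_{k-1}$, either decision in round $t$ gives self $t$ an expected cost of at most $e_t+V_{t+1}$, evaluated at that decision. Her optimal cost is no larger. In particular this holds for the decision that the buyer with value $z$ would make. Taking expectations $E_z$ under that buyer's play gives $E_z[V_t]\le E_z[e_t]+E_z[V_{t+1}]$. Hence
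$$V_1\le E_z\Big[\sum_t(1-a_t)\Big]+E_z\Big[\sum_ta_tp_t\Big].$$
By Lemma~\ref{lem:ir}, $E_z[\sum_ta_tp_t]\le zE_z[\sum_ta_t]$. So the second term is at most $zT$, and the first is at most $R/z$.

For the buyer with value $1$ we have $0\le s_t\le1-a_tp_t$. Her expected total surplus is thus at most $R$, and so $V_1\ge T_\gamma-R$. We conclude that $T_\gamma-R\le R/z+zT$. This gives $R\ge T_\gamma^2/(2T_\gamma+4T)\ge T_\gamma^2/(6T)$.
\end{proof}

For polynomial discounting the bound is $\Omega(T^{1-2\alpha})$, so the restriction to $[\eta,1-\eta]$ cannot simply be dropped from Theorems~\ref{thm:fixed} and~\ref{thm:stoch}. Theorems~\ref{thm:sparse} and~\ref{thm:lower} also determine when learning is possible at all.

\begin{cor}
Against a sophisticated buyer with a log-convex discount function, some algorithm has $\sup_\CD\regret(\CA,\CD,T)=o(T)$ if and only if $T_\gamma=o(T)$, that is, if and only if $\gamma_k\to0$.
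\end{cor}

\section{Conclusion}

Under slow discounting, what protects a strategic buyer is her ability to commit. Without it, an interior fixed value can be learned at the truthful rate. Under polynomial discounting with exponent below one, the optimal price for a distribution can be learned with exponentially less regret than against a truthful buyer, because the buyer can be induced to state it.

Theorems~\ref{thm:fixed} and~\ref{thm:stoch} use the model in full. The seller knows the discount function exactly, the buyer carries out long backward inductions, and the constants are large. We have not determined how much survives when these assumptions are relaxed. We also leave open whether Theorem~\ref{thm:stoch} extends to $\alpha=1$, and what the exact worst-case rate is between Theorems~\ref{thm:sparse} and~\ref{thm:lower}.

\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:prelim}

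\subsection{Proof of Lemma~\ref{lem:ir}}
\begin{proof}
We use the argument of Kaluza \cite{kaluza}. Let $w$ be a positive sequence with $w_{k+1}/w_k\ge\gamma_{k+1}/\gamma_k$ for all $k$. Both $w_k=\gamma_{d+k}$ and $w_k=1$ qualify. Define $\lambda_0,\lambda_1,\dots$ by $w_k=\sum_{j\le k}\lambda_j\gamma_{k-j}$. Then $\lambda_0>0$. If $\lambda_0,\dots,\lambda_k\ge0$, log-convexity gives
$$\sum_{j\le k}\lambda_j\gamma_{k+1-j}\le\frac{\gamma_{k+1}}{\gamma_k}\sum_{j\le k}\lambda_j\gamma_{k-j}=\frac{\gamma_{k+1}}{\gamma_k}w_k\le w_{k+1},$$
so $\lambda_{k+1}\ge0$. Thus $\sum_kw_ks_{t+k}=\sum_j\lambda_jU_{t+j}$ is a nonnegative combination of the objectives of selves $t,\dots,T$.

It remains to show that each $U_t$ has nonnegative expectation after every history. We use backward induction. By rejecting, self $t$ obtains $\sum_k\gamma_{1+k}s_{t+1+k}$. This is a nonnegative combination of $U_{t+1},\dots,U_T$, so its expectation is nonnegative. Her optimal decision does at least as well.
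\end{proof}

\subsection{Proof of Lemma~\ref{lem:state}}
\begin{proof}
Suppose the statement holds for all rounds after $t$. Then the expected surpluses after round $t$ are determined by the joint distribution of the idle prices up to the next active round and the state in that round.

If round $t$ is idle, $a_t$ does not affect this distribution, so self $t$ maximizes $s_t$. If it is active, the distribution depends only on the state and $a_t$. This gives the threshold rule, with $x$ a function of the state. The price is atomless and independent of $v_t$, so a tie has probability zero. Hence the joint distribution of $a_t$ and $s_t$ is determined by the state, and so are all later expected surpluses.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prize}}
\begin{proof}
Choose $m$ with $\sum_Q\gamma_k\ge6W+1$, and then $d$ with $(n+m+1)\gamma_d<\eps$. The ratios $\gamma_{k+1}/\gamma_k$ increase to a limit, which is $1$ because $\sum_k\gamma_k=\infty$. So there is $k_0\ge n+m$ with $\gamma_{k+2d}\ge\gamma_{k-1}/6$ for all $k\ge k_0$. Let $J$ be the shortest interval starting at $k_0$ with $\sum_J\gamma_{k-1}\ge6W$. This sum is less than $6W+1$, and \eqref{eq:prize} follows.

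In the polynomial case $\sum_Q\gamma_k\ge m(n+m)^{-\alpha}$, so we may take $m=O(n+W^{1/(1-\alpha)})$. Let $d$ be the least even integer with
$$(n+m+1)\gamma_d<\eps,\qquad d/2\ge n+m,\qquad (d/2-1)d^{-\alpha}\ge6W .$$
It has the stated size, and $d\ge W$. For $k\ge d/2$ we have $\gamma_{k+2d}/\gamma_{k-1}=(k/(k+2d+1))^\alpha\ge1/6$, so we may take $k_0=d/2$. The last displayed inequality then ensures that $\max J\le d-2$.
\end{proof}

\section{Upper Bound on the Regret of \Toll}\label{app:fixed}

\subsection{Proof of Lemma~\ref{lem:gate}}
\begin{proof}
Suppose the toll is paid. By Lemma~\ref{lem:state}, the two answers do not affect the expected surpluses after the gate. If $l$ was accepted, the self of round $d+1$ is indifferent between her two prizes, so she answers truthfully.

If $v>r$, the prize is therefore quick whatever is done in round $d$. If $v<r$, accepting $l$ leads to the slow prize and rejecting $l$ to the quick one, and $r$ is rejected in both cases. The self of round $d$ is indifferent between these prizes, so she too answers truthfully. Thus the prize is slow exactly when $l<v<r$.

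In case (i), paying the toll is worth at least $-1+vW>0$, because the other rounds of the gate have nonnegative surplus and Lemma~\ref{lem:ir} applies after it. In case (ii), only rounds $d,\dots,d+m+1$ of the gate can have positive surplus. So paying is worth at most
$$-\eta+\omega+(m+2)\gamma_d+\eta/4<0 .$$
Rejecting the toll is worth $0$ in both cases.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:toll}}
\begin{proof}
We prove the four statements together, by backward induction on the round. Note first that if $v<r$, a rejected checkpoint is followed by zero surplus, by Lemma~\ref{lem:gate}(ii).

(d) If the toll of a false claim is paid, the next phase begins with a checkpoint at which $v<p$ or $v>r$. By (a) and (b), at most $L$ rounds after the gate have positive surplus, all at delay at least $H$. They are worth at most $L\gamma_H<\eta/4$. So Lemma~\ref{lem:gate}(ii) applies, and the buyer has zero surplus after any false claim.

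(a) A rejected checkpoint is followed by zero surplus. So is a rejected query, since it produces a false claim. Accepting gives negative surplus now. It is followed by offers above $v$, and then by another instance of (a), a false claim, or closing. So accepting has negative worth.

(c) At the checkpoint, and at a query with $p+\Delta<v$, accepting has positive worth by Lemma~\ref{lem:ir}. Rejecting has worth zero, by the initial remark or by (d). At a query with $p+\Delta>v$, accepting has negative worth by (a) and (d). Rejecting has nonnegative worth by Lemma~\ref{lem:ir}.

(b) Suppose the buyer rejects. By Lemma~\ref{lem:gate}(i) she pays the toll and receives the slow prize. Each of the $L$ rounds before closing gives surplus at least $v-r$, except for the checkpoint, the toll and round $d+1$ of the gate. Each of these three falls short by at most $1$. Each free round gives an extra $r\ge\eta/2$. So rejecting is worth at least
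$$(v-r)\Gamma(L)-3+\eta W/2=(v-r)\Gamma(L)+7 .$$

Suppose she accepts. Checkpoints occur only in phases $j\ge1$, where $r-p\le1/K$. So each of the $K$ rounds of this block gives surplus at most $v-r+1/K+\omega$. The block is followed by a false claim, by closing, or by a checkpoint with the same $r$. In the first two cases there is no further surplus. In the third she rejects that checkpoint, by induction. There are then $L$ more rounds before closing. The $G$ rounds of the gate give at most $1$ each, and the others at most $v-r+\omega$ each. By \eqref{eq:const}, accepting is worth at most
$$(v-r)\Gamma(K+L)+1+(K+L)\omega+G\gamma_K\le(v-r)\Gamma(L)+K\gamma_L+3<(v-r)\Gamma(L)+4 .$$
She therefore rejects.
\end{proof}

\subsection{Summable discount functions}\label{app:summable}

Here the penalization method of \cite{mm,drutsa} applies with little change. Choose $H$ with $\sum_{k>H}\gamma_k\le\frac12$. Start with $p=0$ and $\Delta=\frac12$, and repeatedly post $p+\Delta$. After an acceptance, increase $p$ by $\Delta$, and close if $p$ reaches $1$. After a rejection, post $1$ for $H$ rounds. Then post $p$ forever if $\Delta\le1/T$, and otherwise start a new phase with $\Delta$ replaced by $\Delta^2$.

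No future price is below the current $p$. So accepting a posted price $p+\Delta>v$ has negative worth, and by Lemma~\ref{lem:ir} the buyer never does so. Hence $p\le v$ throughout. Rejecting $p+\Delta$ is worth at most $(v-p)/2$. Accepting it is worth at least $v-p-\Delta$, again by Lemma~\ref{lem:ir}. A rejection therefore implies $v-p\le2\Delta$.

The next phase thus has at most $2/\Delta$ acceptances, each with regret at most $2\Delta$, and costs at most $H+5$. There are $O(\log\log T)$ phases. To avoid a tie when $v=p$, lower the price of the last stage from $p$ to $(p-1/T)^+$, and ignore the decisions made there. This adds at most $1/(2T)$ to the worth of any continuation, as seen from a round that posts $p+\Delta$. The two conclusions above become $p\le v+1/(2T)$ and $v-p\le2\Delta+1/T$. Each phase still costs $H+O(1)$, because a new phase is started only when $\Delta>1/T$. In the last stage the price is strictly below $v$ and within $4/T$ of it. The buyer accepts it in every round, by backward induction, so this stage costs at most $4$.

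\section{Upper Bound on the Regret of \Report}\label{app:stoch}

Let $S(q)=E[(v-q+u)^+]$ be the expected surplus from an idle offer of $q$. For $q\in[c,1]$, making such a round free raises its expected surplus by
$$\mu-S(q)=E[\min(v,q-u)]\ge\mu(c-\omega)\ge g .$$

\subsection{Proof of Lemma~\ref{lem:audit}}
\begin{proof}
Call the self in the active round of stage $i$ \emph{voter $i$}. We show by backward induction that her threshold does not depend on earlier votes. By Lemma~\ref{lem:state}, no vote affects the expected surpluses after the audit.

Voter $2M$ affects only the prize of her own stage, about which she is indifferent. She is therefore truthful, and
$$E[Y_{2M}\mid p']=\tfrac14(\phi(p)-\phi(p')).$$

Now let $i<2M$. By induction, voter $i$ does not affect the distribution of later decisions, of the $Y_j$ and $Z_j$ with $j>i$, or of the prizes of stages $i+2,\dots,2M$. She is indifferent about the prize of her own stage. If $i=1$ she is indifferent about the large prize, and if $i>1$ she does not affect it. Only the prize of stage $i+1$ remains. By \eqref{eq:prize}, she prefers its slow version to its quick version by an amount $A\ge g((1+2/g)-1)=2$. Her gain in later rounds from voting $+1$ rather than $-1$ is thus
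$$x=A\cdot E[Z_{i+1}],$$
where the expectation is conditional on $p'$ if $i>M$. She accepts when the price is below $v+\sigma_ix$, and rejects when it is above. This rule does not involve earlier votes, which completes the induction.

Write $[w]$ for the point of $[0,1]$ nearest to $w$. Averaging over the uniform price and the sign $\sigma_i$ gives
$$E[Y_i]=\psi(x),\qquad \psi(x)=E\big[[v+x]-[v-x]\big].$$
The function $\psi$ is odd. For $x\ge0$,
$$\psi(x)=E[\min(x,1-v)+\min(x,v)]\ge\min(x,1).$$
Hence $E[Y_i]$ has the sign of $E[Z_{i+1}]$, and $|E[Y_i]|\ge\min(2|E[Z_{i+1}]|,1)$.

Apply this for $i=2M-1,\dots,M+1$, conditionally on $p'$. Since $\xi$ is good and $2^{M-1}T^{-5}/4\ge1$, we find that $Y_{M+1}$ is almost surely the sign of $\phi(p)-\phi(p')$. Now average over $p'$. If $p=\pi$ then $E[Y_{M+1}]=1$, and otherwise $E[Y_{M+1}]\le1-2/N$. Therefore
$$E[Z_{M+1}]=\frac{N}{2N-1}\Big(E[Y_{M+1}]-1+\frac1N\Big)$$
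is at least $1/(2N)$ if $p=\pi$, and at most $-1/(2N)$ otherwise. Apply the doubling again for $i=M,\dots,1$. Since $2^M\ge2N$, almost surely $Y_1=+1$ if $p=\pi$ and $Y_1=-1$ otherwise. So the large prize is slow exactly when the assertion is true.

Finally, let $n,m,J$ be the parameters of the large prizes. The self in the statement sees round $0$ of the audit at a delay between $d+2$ and $2d$. By \eqref{eq:prize}, she gives rounds $-1,\dots,n+m-1$ a total weight of less than $\eta/8$. In each of them the expected surplus minus $S(q)$ lies in $[-2,1]$. Every other round is an idle offer of $q$, unless the large slow prize makes it free. That prize adds at least $gW=4h+6$. Both bounds follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:wrong}}
\begin{proof}
Let $S=S(p)$, and number the rounds of a block from $0$. We show by backward induction that, in every block, a self at position $j<2h$ whose predecessors in the block have followed the password follows it too.

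If she follows it, then by induction the password is completed, and the audit's assertion $p\ne\pi$ is true. Each password round has surplus at least $-1\ge S-2$. By Lemma~\ref{lem:audit}, following is worth at least
$$S\,\Gamma(L-j)-4h+(4h+5)=S\,\Gamma(L-j)+5 .$$

If she does not follow it, she gets at most $1$ now, and $S$ in each remaining round of the block. If no block follows, fewer than $L$ further rounds remain, and each gives $S$. If a block follows, its password is completed, by induction, and the algorithm closes $L$ rounds after that block begins. These $L$ rounds have expected surplus at most $S$, except for the $2d$ rounds of the audit, which are at delay at least $K$. By \eqref{eq:const2}, not following is worth at most
$$1+S\,\Gamma(K+L-j)+2d\gamma_K\le S\,\Gamma(L-j)+K\gamma_{L-j}+2\le S\,\Gamma(L-j)+3 .$$
She therefore follows the password, whatever her current value.
\end{proof}

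\subsection{Proof of Lemma~\ref{lem:right}}
\begin{proof}
Let $S=S(p)$. Draw a perturbation $u_t$ for every round, whether or not it is used, and let $\tau_t=(v_t-p+u_t)^+$. This has mean $S$. In steps 3 and 4, until a password is completed, we have $s_t\le\tau_t$, with equality in idle rounds.

Define the \emph{loss} of a block as the sum of $\tau_t-s_t$ over its password rounds, plus $2T$ if the password is completed. Since $\tau_t-s_t\le2$, the sum of $(\tau_t-s_t)^+$ from the start of a block to the end of the game is at most the total loss of that block and the later ones.

Fix a block, and condition on its first $j$ decisions following the password. Let $\Lambda_j$ be the expected loss still to come in this block, so that $\Lambda_{2h}=2T$. Let $\rho_j$ be the probability that the password is completed. We prove the lemma together with the bound $\Lambda_0\le5T\zeta$, by backward induction on the block.

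\emph{The stakes of one decision.} Consider the self at position $j<2h$. Let $X$ be the worth to her of all rounds from position $2h$ onward if the password is completed. Let $X'$ be their worth if it is not. By Lemma~\ref{lem:state}, $X'$ does not depend on where the password is broken. Let $X_0$ be their worth if each gave surplus $S$.

The assertion $p\ne\pi$ is false, so Lemma~\ref{lem:audit} gives $X\le X_0+\eta/8$. The induction hypothesis gives $X'\ge X_0-5T^2\zeta$. Hence $-2T\le X-X'\le\eta/4$. Let $A_j$ be her gain in later rounds from following the password rather than breaking it. It equals $\rho_{j+1}(X-X')$ minus the expected discounted sum of $\tau_t-s_t$ over the later password rounds of this block. Therefore
\begin{equation}\label{eq:stake}
-\Lambda_{j+1}\le A_j\le\rho_{j+1}\,\eta/4 .
\end{equation}

\emph{Positions $j\ge h$.} Here following the password means accepting an offer of $1$. By \eqref{eq:stake} she does so only if $v_t\ge1-\omega-\eta/4\ge1-\eta/2$. By Markov's inequality this has probability at most $(1-\eta)/(1-\eta/2)\le1-\eta/2$. So $\rho_j\le(1-\eta/2)^h\le\zeta$ for all $j\le h$.

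\emph{Positions $j<h$.} Here following the password means rejecting. By \eqref{eq:stake} she accepts whenever $v_t>p_t+\zeta$. By \eqref{eq:target}, this event has probability at least $\tilde F(\pi)-\zeta/\omega\ge c/2$. So all $h$ offers are rejected with probability at most $(1-c/2)^h\le\zeta$, as claimed.

\emph{The loss.} Let $j<h$. If $v_t>p_t+\zeta$, there is no further loss in the block. Otherwise there are two cases. If she accepts, the loss is $(p_t-v_t)^+$, which is at most $\Lambda_{j+1}$ by \eqref{eq:stake}. If she rejects, the expected loss is at most $\zeta+\Lambda_{j+1}$. Thus
$$\Lambda_j\le\zeta+(1-c/2)\Lambda_{j+1}.$$
Since $\Lambda_h\le2h+2T\le4T$, we obtain $\Lambda_0\le h\zeta+4T\zeta\le5T\zeta$. This completes the induction.
\end{proof}

\section{Upper Bound on the Regret of \Sparse}\label{app:sparse}

We use the following guarantee \cite[Theorem 3.1]{bcb}. Suppose there are $N$ arms and $n$ steps, and that rewards in $[0,1]$ are chosen by a possibly adaptive adversary. Then the expected reward of any fixed arm exceeds that of EXP3, in the version given there, by at most $\sqrt{2nN\ln N}$.

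\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We may assume $\eps\le\frac12$, since the bound is trivial otherwise. Fix a block with price $p$, and a self in one of its active rounds. By Lemma~\ref{lem:state}, the worth to her of the rounds after the block depends only on the sampled decision $a$. Call it $V(a)$, so that $|V(a)|\le T_\gamma$. Before sampling, this worth is the average of $V(a_t)$ over the $B$ active rounds.

This average is additive in the decisions. By backward induction within the block, no self's threshold depends on earlier decisions in the block, and her stake is $x=(V(1)-V(0))/B$. As $|x|\le\eps$, she almost surely accepts when $v_t\ge p+\eps$. So after every history of EXP3, the mean reward of price $p$ is at least $pF(p+\eps)$.

For some price on the grid this is at least $R^*-2\eps$. Indeed, if $p^*$ attains $R^*$, take the largest grid price not exceeding $p^*-\eps$. If there is none, then $R^*<2\eps$ and any price will do.

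There are $n=\lfloor T/(B+1)\rfloor$ complete blocks, and the remaining rounds are idle. The expected revenue of a block is at least $B$ times its mean reward, minus $B\omega$. Hence
$$\regret(\Sparse,\CD,T)\le(T-nB)+2\eps T+B\sqrt{2nN\ln N}+1 .$$
Finally, $T-nB\le n+B$, $n\le T/B\le\eps T$, $B\le3\eps^3T$ and $N\le2/\eps$. So the right side is $O(\eps T\sqrt{\log(2/\eps)})$, which is the stated bound.
\end{proof}

\end{document}
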